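# THE DISCRETIZED LEAST SQUARES PROBLEM OF PLANAR IMPEDANCE TOMOGRAPHY CAN HAVE EXPONENTIALLY MANY LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

□ *We ask whether the least squares functional of planar electrical impedance tomography has non-global local minimizers when the conductivity is constant on each of n triangles and the data are exact. We prove that it can have exponentially many. Refine any triangulation of a simply connected polygon uniformly at least four times, and use complete boundary data. Then, for an open set of true conductivities of high, mesh-dependent contrast, the unconstrained functional has at least $2^{n/256}$ nondegenerate local minimizers, and only one is global. A second theorem concerns linear finite elements on fine standard meshes of a square, with upper and lower bounds on the conductivity and a uniform current among the inputs. At every sufficiently small contrast, suitable true conductivities give at least $\exp(cn/\log n)$ non-global local minimizers.*

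**Keywords** Electrical impedance tomography; Finite element discretization; Global convergence; Least squares method; Local minima.

**Mathematics Subject Classification** 65N21; 35R30; 90C26.

## 1. INTRODUCTION

In electrical impedance tomography (EIT), currents are driven through the surface of a body and the resulting voltages are used to image its conductivity. The technique has applications in geophysics, industry and medicine [4]. A standard approach takes the conductivity constant on the cells of a mesh and reduces a sum of squares by descent.

The direct problem is the following. Let $\Omega\subset\mathbb R^2$ have boundary $\Gamma$ and outer normal $\nu$, and let $V=\{v\in H^1(\Omega):\int_\Gamma v=0\}$. Given a conductivity $\varepsilon$ and a current $\psi$, find $u_\psi\in V$ such that

$$\int_\Omega\varepsilon\nabla u_\psi\cdot\nabla v=\int_\Gamma\psi v,\qquad\forall v\in V.\tag{1}$$

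The inverse problem asks for $\varepsilon$, given the traces of $u_{\psi_1},u_{\psi_2},\dots$ on $\Gamma$.

Carrillo and Gómez [7] combine Wolfe's conditions with mesh refinement and obtain an algorithm whose accumulation points are stationary. This leaves open whether descent on a given mesh, even when it reaches a local minimizer, has solved the inverse problem.

Complete data determine the conductivity [3, 12]. For finitely many unknowns there is Lipschitz stability [2], and Newton-type methods converge locally [14]. The functional is widely believed to have many local minima, and this belief motivates convex reformulations and global solvers [10, 11, 18]. The evidence has been numerical [9, 10]. Alberti, Petit, Poon and Waldspurger [1] disputed it. They proved that there is no spurious critical point for two radial unknowns and two exact measurements, and obtained a conditional result for more radial unknowns. The general question is described as unsettled in [18]. We know of no earlier proof that a spurious local minimizer exists for complete, exact data.

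We construct exponentially many, in two settings. The first has no constraints and allows any initial mesh, but needs high contrast. The second uses the finite element scheme of [7] on a square, with two-sided bounds as in the experiments of that paper, and allows arbitrarily low contrast.

Section 2 defines the functionals and Section 3 states the results. Section 4 builds a cell of six triangles on which different conductivities have the same four-terminal response. Section 5 places many such cells in the mesh. Response matrices and their role at high contrast go back to [5, 8], and our injectivity argument follows the method of [12, 14]. Section 6 treats low contrast. It combines lattice pinning, in the spirit of Peierls [17], with a counting argument like that of Mandache [15]. Section 7 lists what remains open.

### Additional Hypotheses

Throughout, $\Omega$ is a bounded, simply connected Lipschitz polygon. The currents $\psi_i\in L^2(\Gamma)$ form a finite or infinite family, have mean zero, and satisfy $\sum_i\|\psi_i\|^2_{L^2(\Gamma)}<\infty$. The family is *complete* if its span is dense in the mean-zero functions of $L^2(\Gamma)$.

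## 2. LEAST SQUARES FUNCTIONALS AND MESHES

Let $\tau_h$ be a triangulation of $\Omega$ with $n$ closed triangles. We identify a piecewise constant conductivity with a vector in $\mathbb R^n_+=(0,\infty)^n$. A *uniform refinement* divides each triangle into four by joining the midpoints of its sides.

Put $F(\varepsilon)=(u_{\psi_i}|_\Gamma)_i\in Y=\ell^2(L^2(\Gamma))$. Define $F_h$ in the same way, solving (1) with continuous piecewise linear elements on $\tau_h$. For a true conductivity $\varepsilon^\dagger\in\mathbb R_+^n$, set

$$J(\varepsilon)=\tfrac12\|F(\varepsilon)-F(\varepsilon^\dagger)\|_Y^2,\qquad J_h(\varepsilon)=\tfrac12\|F_h(\varepsilon)-F_h(\varepsilon^\dagger)\|_Y^2.\tag{2}$$

Both functionals vanish at $\varepsilon^\dagger$, so there is neither noise nor modelling error.

In a bounded simply connected plane domain, a measurable conductivity bounded away from $0$ and $\infty$ is determined by its Cauchy data [3]. Hence $\varepsilon^\dagger$ is the only zero of $J$ when the currents are complete.

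**Definition 1.** A local minimizer is *spurious* if it is not global. It is *nondegenerate* if the gradient vanishes there and the Hessian is positive definite.

## 3. LOCAL MINIMA AND GLOBAL CONVERGENCE

**Theorem 2.** *Let $\tau_h$ be obtained from any triangulation of $\Omega$ by at least four uniform refinements, and let the currents be complete. There is a nonempty open set of $\varepsilon^\dagger\in\mathbb R^n_+$ for which $J$ has at least*

$$2^{n/256}-1$$

*nondegenerate spurious local minimizers in $\mathbb R^n_+$.*

*For each such $\varepsilon^\dagger$, these minimizers persist if only the first $N$ currents are kept and (1) is solved by linear elements on a further refinement of $\tau_h$, provided that $N$ and the number of further refinements are large enough.*

For the second result, the *standard mesh* of $(0,1)^2$ consists of squares of side $h$, each cut by its diagonal of direction $(1,-1)$. Thus $n=2h^{-2}$.

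**Theorem 3.** *Let $\Omega=(0,1)^2$ carry the standard mesh. Let $\psi_1=\nu_1$, the other currents, if any, being arbitrary. There are $c,\eta_0>0$, depending only on $\sum\|\psi_i\|^2$, with the following property.*

*For $0<\eta\le\eta_0$ and all sufficiently small $h$, there is a nonempty open set of $\varepsilon^\dagger\in(1,1+\eta)^n$ for which $J_h$, restricted to $[1,1+\eta]^n$, has at least*

$$\exp(cn/\log n)$$

*spurious local minimizers. They lie in distinct components of one sublevel set, and $J_h\ge c\eta^4n^{-2}$ on these components.*

**Remark 4.** For a fixed finite number of currents, the number of components in Theorem 3 is optimal up to the logarithm in the exponent. After adjoining the states and slack variables, a sublevel set becomes the projection of a variety defined by quadratic equations in $O(n)$ unknowns. Such a variety in $\mathbb R^d$ has at most $2\cdot3^{d-1}$ components [16].

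**Remark 5.** The theorems do not contradict [7], whose conclusion is stationarity. They show that on a fixed mesh, even a test of local minimality cannot certify a solution. In Theorem 3, no continuous path of admissible conductivities along which $J_h$ is nonincreasing leads from these components to an exact fit.

## 4. A CELL WITH INDISTINGUISHABLE CONDUCTIVITIES

Consider a triangle refined uniformly four times. It has affine coordinates in which the nodes are the integer points of $\{i\ge-4,\ j\ge-4,\ i+j\le8\}$ and the edges have directions $(1,0)$, $(0,1)$, $(1,-1)$. We choose them so that $(1,-1)$ is the direction of a longest side. The half-turn $\iota(i,j)=(1-i,1-j)$ is an isometry. With brackets denoting convex hulls, define

$$T_1=[(-1,1),(0,1),(-1,2)],\quad T_2=[(0,0),(0,1),(-1,1)],\quad T_3=[(0,0),(1,0),(0,1)],$$

and $T_{7-j}=\iota T_j$. The union $W$ of these six triangles is an octagon, which we call the *cell*. Every second side is a *terminal*:

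$$S_1=[(-1,1),(-1,2)],\quad S_2=[(0,1),(1,1)],\quad S_3=\iota S_1,\quad S_4=\iota S_2.$$

The terminals are pairwise disjoint. For a conductivity $g\in\mathbb R^6_+$ and $U\in\mathbb R^4$, let

$$\mathcal C(g)[U]=\min\Big\{\int_Wg|\nabla u|^2:\ u=U_a\text{ on }S_a\Big\}=\sum_{a<b}c_{ab}(g)(U_a-U_b)^2.\tag{3}$$

This defines a real analytic map $\mathcal C=(c_{ab}):\mathbb R_+^6\to\mathbb R^6$.

**Proposition 6.** *There is $g^*\in\mathbb R_+^6$ such that every neighbourhood of $g^*$ contains points $g\ne g'$ with $\mathcal C(g)=\mathcal C(g')$ and with $D\mathcal C(g)$ and $D\mathcal C(g')$ invertible.*

### 4.1. Reduction to Three Variables

The parallelogram $P=T_3\cup T_4$ has sides $S_2$, $S_4$, $\gamma_1=[(0,0),(0,1)]$ and $\gamma_3=\iota\gamma_1$. Let $a_s$ be the energy form on $P$ with conductivity $1$ on $T_3$ and $s$ on $T_4$.

Let $\omega_s$ minimize this energy among functions equal to $1$ on $S_2$ and $0$ on $S_4$, and put $\lambda(s)=a_s(\omega_s,\omega_s)$. For a current density $\mu$ on $\gamma_1\cup\gamma_3$, let $G_s\mu$ be the potential it produces when $S_2$ and $S_4$ are grounded.

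Give the wing $T_1\cup T_2$ conductivity $r$ on $T_1$ and $1$ on $T_2$. For $f\in H^1(P)$, let $\Lambda^1_r[f]$ be the least energy of a function on the wing that equals $f$ on $\gamma_1$ and $0$ on $S_1$. Since $\gamma_1\cap S_1=\emptyset$, this is a bounded quadratic form, analytic in $r$. Let $\phi_r$ be the minimizer for $f=1$, and let $\kappa(r)$ be its energy.

By Hopf's lemma, the flux of $\phi_r$ is positive on the open edge $\gamma_1$. The endpoints have zero capacity, so Green's formula gives

$$\Lambda_r^1(1,f)=\kappa(r)\int_{\gamma_1}\mu_1f,\tag{4}$$

with a positive probability density $\mu_1=\mu_1(r)$. This density is continuous in $r$ pointwise, and hence in $L^1$ by Scheffé's lemma. The half-turn gives $\Lambda^3_r$ and $\mu_3(r)$ for the other wing.

Now write

$$g=(tx_1r_1,\ tx_1,\ y,\ ys,\ tx_3,\ tx_3r_3),$$

where $t$ is a small parameter and $(x_1,x_3,y,r_1,r_3,s)\in\mathbb R^6_+$ are coordinates. Eliminating the wings,

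$$\mathcal C(g)[U]=\min_u\big\{y\,a_s(u,u)+tx_1\Lambda^1_{r_1}[u-U_1]+tx_3\Lambda^3_{r_3}[u-U_3]\big\},$$

where $u\in H^1(P)$ equals $U_2$ on $S_2$ and $U_4$ on $S_4$. This problem is analytic through $t=0$.

Let $u^b$ be its solution when $U$ is the $b$-th unit vector. Then

$$u^2=\omega_s+O(t),\quad u^4=1-\omega_s+O(t),\quad u^3=ty^{-1}x_3\kappa(r_3)G_s\mu_3+O(t^2).$$

Differentiating in $U_1$ and using (4) gives $c_{1b}=tx_1\kappa(r_1)\int\mu_1u^b$. The same formula holds for $c_{3b}$ with the index $3$ in place of $1$. Also $c_{24}=y\lambda(s)+O(t)$.

Consequently the six functions

$$p_1=\frac{c_{12}+c_{14}}t,\quad p_2=c_{24},\quad p_3=\frac{c_{23}+c_{34}}t,\quad\alpha_1=\frac{c_{14}}{tp_1},\quad\alpha_3=\frac{c_{23}}{tp_3},\quad\Theta=\frac{c_{13}c_{24}}{t^2p_1p_3}\tag{5}$$

are analytic through $t=0$. For small fixed $t>0$, they are coordinates for $\mathcal C$. At $t=0$ we have $p_1=x_1\kappa(r_1)$, $p_2=y\lambda(s)$, $p_3=x_3\kappa(r_3)$, and

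$$\alpha_1=\int_{\gamma_1}\mu_1(1-\omega_s),\qquad\alpha_3=\int_{\gamma_3}\mu_3\,\omega_s,\qquad\Theta=\lambda(s)\int_{\gamma_3}\mu_3\,G_s\mu_1>0,\tag{6}$$

where $\mu_j=\mu_j(r_j)$. The half-turn replaces $(r_1,r_3,s)$ by $(r_3,r_1,1/s)$. It exchanges $\alpha_1$ and $\alpha_3$ and preserves $\Theta$.

### 4.2. Estimates

**Lemma 7.** *The functions (6) have the following properties.*

*(i) There is $c_0>0$ such that $\alpha_3\ge c_0$ for $r_3=1$ and all $s>0$.*

*(ii) For each $R$, $\alpha_3\to0$ as $r_3\to\infty$, uniformly for $0<s\le R$.*

*(iii) For each $R$, $\Theta\to0$ as $s\to0$, uniformly for $r_1>0$ and $1\le r_3\le R$.*

*Proof.* (i) Take polar coordinates $(\varrho,\varphi)$ at an endpoint of $\gamma_3$, with $\varphi=0$ on $\gamma_3$. The function $\varrho^{1/2}\cos(\varphi/2)$ is harmonic and has no flux through $\gamma_3$. It is comparable to $\varrho^{1/2}$ in $P$, whose angles are less than $\pi$.

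Near the vertex $(1,1)$ the conductivity is constant. Since $0\le\omega_s\le1$, comparison gives $1-\omega_s\le C\varrho^{1/2}$ there, for all $s$. As $\mu_3(1)>0$, this proves (i).

(ii) At the vertex $(1,0)$, the same function is a supersolution for $s\le1$. Indeed, it decreases in $\varphi$, while the conductivity increases from $s$ to $1$. Hence $\omega_s\le C\varrho^{1/2}$ there. For $1\le s\le R$, the functions $\omega_s$ are equicontinuous by De Giorgi's theorem.

It remains to show that $\mu_3(r)$ concentrates at $(1,0)$, or equivalently that $\mu_1(r)$ concentrates at $(0,1)$. First, $\kappa(r)\to\infty$. Otherwise a weak $H^1$ limit of $\phi_r$ would vanish on $T_1$ and equal $1$ on $\gamma_1$. Its trace on $\partial T_2$ would jump at $(0,1)$, which is impossible in $H^{1/2}$.

If $\zeta$ is smooth and vanishes near $T_1$, Caccioppoli's inequality for $1-\phi_r$ gives

$$\kappa(r)\int_{\gamma_1}\mu_1\zeta^2=\int_{T_2}\nabla\phi_r\cdot\nabla(\zeta^2)\le C_\zeta.$$

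Since $T_1\cap\gamma_1=\{(0,1)\}$, concentration follows.

(iii) We prove three facts:

$$\lambda(s)\to0\ \ (s\to0),\qquad\lambda(s)\,G_s\mu_1\le1\text{ on }\gamma_3,\qquad\int_{\gamma_3}G_s\mu_1\le C\ \ (s\le\tfrac12).\tag{7}$$

The first holds because $T_3$ meets $S_2$ in a single point. Thus there are competitors for $\lambda(s)$ with arbitrarily small energy on $T_3$.

For the second, by truncation it suffices to treat $w=G_s\mu$, where $\mu\ge0$ is a bounded density on $\gamma_1$ of mass at most one. Then $w$ is continuous on $P$. Let $0<l<\max_{\gamma_3}w$.

Every component of $\{w>l\}$ meets $\gamma_1$, as one sees by testing the equation with the restriction of $w-l$ to that component. So $w>l$ along an arc from $\gamma_3$ to $\gamma_1$, and this arc separates $S_2$ from $S_4$. The function equal to $\min(w,l)/l$ on the side of $S_4$, and to $1$ elsewhere, is a competitor for $\lambda(s)$. Therefore

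$$l^2\lambda(s)\le a_s(w,\min(w,l))=\int_{\gamma_1}\mu\min(w,l)\le l.$$

For the third, let $d$ be the unit vector from $(1,0)$ towards $(0,1)$, and let $d^\perp$ be its unit normal pointing into $T_4$. The angle $\vartheta$ of $T_4$ at $(1,0)$ is acute, by our choice of coordinates. Consider a continuous function $\bar w$ with gradient

$$\cos\vartheta\,d+\sin\vartheta\,d^\perp\ \text{ in }T_3,\qquad\cos\vartheta\,d+s^{-1}\sin\vartheta\,d^\perp\ \text{ in }T_4.$$

It solves the equation in $P$. Its flux is $0$ on $\gamma_1$ and $(1-s)\sin\vartheta\cos\vartheta$ on $\gamma_3$. Its additive constant can be fixed so that $\bar w\ge0$ on $P$ and $\bar w\le C$ on $T_3$, for all $s$. By comparison, $G_s\mathbf 1_{\gamma_3}\le C$ on $\gamma_1$ when $s\le\frac12$. The symmetry of $G_s$ completes the proof of (7).

For every $M>0$, (7) yields

$$\Theta\le\int_{\gamma_3}(\mu_3-M)_++CM\lambda(s).$$

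The densities $\mu_3(r)$, $1\le r\le R$, form a compact subset of $L^1$. Let $s\to0$ and then $M\to\infty$. □

*Proof of Proposition 6.* Start at $t=0$. By Sard's theorem, choose $\bar\alpha\in(0,c_0)^2$ that is a regular value of $(\alpha_1,\alpha_3)$ and of its restriction to $s=1$. Put

$$Z=\{(r_1,r_3,s):\ r_1,r_3>1,\ (\alpha_1,\alpha_3)=\bar\alpha\}.$$

We use Lemma 7 and its image under the half-turn. By (i) and (ii), $Z$ is an analytic one-dimensional manifold on which $\log s$ is proper. By (ii) and (iii), $\Theta\to0$ on $Z$ as $|\log s|\to\infty$.

At $s=1$, each equation $\alpha_j=\bar\alpha_j$ involves only $r_j$ and has an odd number of simple roots in $(1,\infty)$. So $Z$ crosses $\{s=1\}$ transversally an odd number of times, and some component of $Z$ is not a closed loop. On that component, $\Theta$ is positive and tends to zero at both ends. It therefore contains a compact arc on which $\Theta$ is larger at some interior point than at either endpoint.

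Impose $p_1=p_2=p_3=1$. This lifts the arc to a regular level curve of $(p_1,p_2,p_3,\alpha_1,\alpha_3)$. By the implicit function theorem, the curve and the strict inequalities persist for a small $t>0$, which we fix.

On the perturbed arc, the analytic function $\Theta$ has an isolated interior maximum $g^*$. Arbitrarily near it, on opposite sides, there are points $g,g'$ where $\Theta$ has equal values and nonzero derivative along the arc. At these points the six functions (5) agree and have independent differentials. □

## 5. THE HIGH CONTRAST LIMIT

Let $\tau_h$ be as in Theorem 2. Its triangles form $k=n/256$ blocks of the kind used in Section 4, and we place one cell in each block.

The four outer triangles adjacent to the terminals of a cell are called *conductors*. The four adjacent to its other sides are called *insulators*. Up to $\iota$, they are:

- conductors: $[(-1,1),(-1,2),(-2,2)]$ and $[(0,1),(1,1),(0,2)]$;
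- insulators: $[(0,0),(-1,1),(-1,0)]$ and $[(-1,2),(0,1),(0,2)]$.

Let $\mathcal E$ and $\mathcal I$ be the unions of all conductors and all insulators. The triangles outside $\mathcal E$, $\mathcal I$ and the cells form the *medium* $M$. The coordinates show that:

- the conductors are pairwise disjoint, and so are the insulators;
- a cell and its eight neighbours form a simple polygon in the interior of their block, so $M$ is connected through edges and contains $\Gamma$;
- each conductor and each insulator shares an edge with $M$, and no cell does.

### 5.1. Analytic Extension

We use parameters $p=(m,g,z)\in\mathbb R^n$. Here $m$ is the conductivity of the medium and $g=(g^1,\dots,g^k)$ is that of the cells. The vector $z$ lists the conductivities of the insulators and the *resistivities* of the conductors.

Let $\pi u$ be the projection of $u|_{\mathcal I}$ onto $H_0^1(\operatorname{int}\mathcal I)$ for the Dirichlet product. On $X=V\times\prod_E H^1(E)/\mathbb R$, where $E$ runs over the conductors, define the symmetric form

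$$\mathcal B_p((u,q),(v,q'))=\int_{\Omega\setminus\mathcal E}\varepsilon\nabla u\cdot\nabla v+\int_{\mathcal I}\nabla\pi u\cdot\nabla\pi v+\int_{\mathcal E}\big(\nabla q\cdot\nabla v+\nabla u\cdot\nabla q'-z\nabla q\cdot\nabla q'\big).$$

It is affine in $p$. Let $x_\psi=(u,q)$ solve $\mathcal B_p(x_\psi,(v,q'))=\int_\Gamma\psi v$ for all $(v,q')\in X$. For $z>0$, the pair $(u_\psi,u_\psi/z)$ is a solution, because $u_\psi$ is harmonic in each insulator.

At $z=0$, the first two terms are coercive on $V$. Indeed, $\Omega\setminus\mathcal I$ is a connected Lipschitz domain, so the energy there controls that of the harmonic part $u-\pi u$ in $\mathcal I$. The restriction $V\to\prod_EH^1(E)/\mathbb R$ is onto, since the conductors are disjoint. These two properties make a saddle point problem invertible [6].

Hence $F$ extends to an analytic map $\mathcal F(p)$ near every point $(m,g,0)$ with $m,g>0$.

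At $z=0$, the potential is constant on each conductor. Let $U^j(u)\in\mathbb R^4$ list the means of $u$ on the conductors of the $j$-th cell. Minimizing first in the cells and insulators leaves the energy $\int_Mm|\nabla u|^2+\sum_j\mathcal C(g^j)[U^j]$. Therefore

$$\mathcal F(m,g,0)=\mathcal H(m,\mathcal C(g^1),\dots,\mathcal C(g^k)),\tag{8}$$

with $\mathcal H$ analytic. At $(\mathbf 1,g,0)$ define

$$\mathcal L_g(\dot m,\dot{\mathcal C},\dot z)=D\mathcal H(\dot m,\dot{\mathcal C})+\partial_z\mathcal F\,\dot z.$$

This linear map from $\mathbb R^n$ to $Y$ depends continuously on $g$.

### 5.2. Injectivity of the Linearization

**Lemma 8.** *If the currents are complete, $\mathcal L_g$ is injective for every $g\in\mathbb R_+^{6k}$.*

*Proof.* Write $\mathcal B=\mathcal B_{(\mathbf 1,g,0)}$, and suppose that $\mathcal L_g(\dot m,\dot{\mathcal C},\dot z)=0$. Set

$$b((u,q),(v,q'))=\int_M\dot m\nabla u\cdot\nabla v+\int_{\mathcal I}\dot z\nabla u\cdot\nabla v-\int_{\mathcal E}\dot z\nabla q\cdot\nabla q'+\sum_j\dot{\mathcal C}^j(U^j(u),U^j(v)).$$

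Differentiating the variational equations and using completeness, we get $b(x_\psi,x_{\psi'})=0$ for all mean-zero $\psi,\psi'\in L^2(\Gamma)$.

Let $O$ be the union of the triangles of $M$ that are joined to a boundary edge by a chain of edge-adjacent triangles of $M$, all having $\dot m=0$. At this stage $O$ may be empty. Let $e$ be an edge contained in $O\cup\Gamma$. For $f\in L^2(e)$, define $x_f$ by $\mathcal B(x_f,(v,q'))=\int_efv$.

*Step 1: $b(x_f,x_f)=0$.* Suppose that $x\in X$ satisfies $b(x,x_\psi)=0$ for all $\psi$. Solve $\mathcal B((w,\tilde q),\cdot)=b(x,\cdot)$. Testing with $x_\psi$ gives $w=0$ on $\Gamma$.

Moreover, $w$ is harmonic in the interior of $O$ and has zero flux on the edges of $O$ that lie in $\Gamma$. Unique continuation gives $w=0$ on $O$. Thus $b(x,x_f)=\int_efw=0$. Apply this first to $x=x_{\psi'}$ and then to $x=x_f$.

*Step 2: $\dot m=0$ and $\dot z=0$.* Let $T\not\subset O$ be a triangle with edge $e$. We show that its coefficient in $b$ is zero.

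If $T$ is a conductor, take $f\ne0$ of mean zero. Then $x_f=(0,q)$, where $q$ solves the Neumann problem in $T$ with flux $f$ on $e$ and zero flux on the other sides. Step 1 gives $\dot z_T=0$.

Otherwise $T$ is an insulator or belongs to $M$. Take Cartesian coordinates $(\xi_1,\xi_2)$ at the midpoint of $e$, with $e\subset\{\xi_2=0\}$. Let $\zeta$ be a cutoff supported in a small disc, with $\zeta(0)=1$, and put $w_l=l^{-1/2}\exp(-l|\xi_2|)\cos l\xi_1$. For each triangle $T'$ with edge $e$,

$$\int_{T'}\nabla(\zeta w_l)\cdot\nabla v=l^{1/2}\int_e\zeta v\cos l\xi_1+\int_{T'}(w_l\nabla v-v\nabla w_l)\cdot\nabla\zeta.$$

Since $w_l\rightharpoonup0$ in $H^1$ as $l\to\infty$, Rellich's theorem shows that the last integral is $o(1)\|v\|_{H^1}$. It follows that $\pi(\zeta w_l)\to0$. It also follows that, for suitable $f_l\in L^2(e)$, $x_{f_l}-(\zeta w_l,0)\to0$ in $X$ up to additive constants.

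Now $\int_T|\nabla(\zeta w_l)|^2\to\frac12\int_e\zeta^2>0$, and the other triangle at $e$, if there is one, lies in $O$. So Step 1 forces the coefficient of $T$ to vanish.

Since $M$ is connected through edges, $O=M$. Every conductor and insulator shares an edge with $M$, so $\dot z=0$.

*Step 3: $\dot{\mathcal C}=0$.* Let $U=(U^1,\dots,U^k)$. It suffices to show that the conductor potentials of the solutions $x_\psi$ span $\mathbb R^{4k}$ modulo constants.

Let $I\in\mathbb R^{4k}$ have sum zero and annihilate them. Solve $\mathcal B((w,\tilde q),(v,q'))=I\cdot U(v)$. As in Step 1, $w=0$ on $M$. Being constant on each conductor, $w$ vanishes there too. Testing with $(w,0)$ then gives $w=0$ everywhere. Finally, testing with functions that take arbitrary constant values on the conductors gives $I=0$. □

### 5.3. Proof of Theorem 2

For the $j$-th cell, choose a pair $g^{j,0}\ne g^{j,1}$ near the point $g^{j,*}$ of Proposition 6. For $\sigma\in\{0,1\}^k$, put $g^\sigma=(g^{j,\sigma_j})_j$ and $p^\sigma=(\mathbf 1,g^\sigma,0)$. By (8), all $2^k$ points $p^\sigma$ have the same data $y_0$. Furthermore,

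$$D\mathcal F(p^\sigma)=\mathcal L_{g^\sigma}\circ\operatorname{diag}\big(\mathrm{Id},\,D\mathcal C(g^{1,\sigma_1}),\dots,D\mathcal C(g^{k,\sigma_k}),\,\mathrm{Id}\big)\tag{9}$$

is injective. So $p^\sigma$ is a nondegenerate minimizer of $\frac12\|\mathcal F-y_0\|^2$.

The implicit function theorem continues it to a nondegenerate local minimizer $p^\sigma(y)$ of $\frac12\|\mathcal F-y\|^2$, for $y$ near $y_0$. Its derivative at $y_0$ is $D\mathcal F(p^\sigma)^+$, where $A^+=(A^*A)^{-1}A^*$.

We must arrange that these minimizers satisfy $z>0$. Take $y_\eta=\mathcal F(\mathbf 1,g^{\mathbf 0},\eta\mathbf 1)$, where $\mathbf 0=(0,\dots,0)$. By (9), the $z$-component of $p^\sigma(y_\eta)$ is

$$\eta\,\big[\mathcal L_{g^\sigma}^+\mathcal L_{g^{\mathbf 0}}(0,0,\mathbf 1)\big]_z+O(\eta^2).$$

Lemma 8 holds at $(g^{j,*})_j$ as well. Hence $\mathcal L_{g^\sigma}^+\mathcal L_{g^{\mathbf 0}}\to\mathrm{Id}$ as the pairs approach the points $g^{j,*}$. Choose the pairs so close that all entries of the bracket exceed $\frac12$, for every $\sigma$. Then choose $\eta>0$ small.

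On $\{z>0\}$, the change of variables from $p$ to $\varepsilon$ is a diffeomorphism. So for the true conductivity with parameters $(\mathbf 1,g^{\mathbf 0},\eta\mathbf 1)$, the functional $J$ has $2^k$ distinct nondegenerate local minimizers. By uniqueness, $J$ is positive at all but one of them. These properties are stable under small changes of $\varepsilon^\dagger$.

For the last assertion, the truncated Galerkin maps are holomorphic and locally uniformly bounded on $\{\operatorname{Re}\varepsilon>0\}$. They converge pointwise to $F$ by Céa's lemma. By Vitali's theorem, the functionals converge locally in $C^2$. This preserves nondegenerate minimizers, and also the strict inequality between their values and the value at $\varepsilon^\dagger$. □

## 6. THE LOW CONTRAST PROBLEM

We now work in the setting of Theorem 3. All potentials are finite element solutions, and every triangle has area $1/n$. Write $\varepsilon=1+\eta x$ with $x\in[0,1]^n$, and regard $F_h$ and $J_h$ as functions of $x$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\sum\|\psi_i\|^2$.

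### 6.1. The Discrete Kernel

Let $\Pi$ be the $L^2$ projection of piecewise constant vector fields onto finite element gradients. Its $2\times2$ blocks satisfy $\Pi_{T'T}=\Pi_{TT'}^{\mathsf T}$ and $|\Pi_{TT'}|\le1$. If $f_\psi$ denotes $\nabla u_\psi$ at $x=0$, then

$$\nabla u_\psi=f_\psi-\eta\,\Pi(x\nabla u_\psi).\tag{10}$$

At $x=0$, the interior equations are those of the five-point Laplacian. Interior estimates for discrete harmonic functions [13, Chapter 6] bound the difference quotients of $f_\psi$ of order $l$ by $C_l\|\psi\|$ on $\Omega_0=[\frac14,\frac34]^2$.

Let $\mathcal G$ be the fundamental solution of the negative five-point Laplacian on $\mathbb Z^2$. It has the symmetries of the lattice and satisfies $\mathcal G(0,0)=0$, $\mathcal G(1,0)=-1/4$ and $\mathcal G(1,1)=-1/\pi$. Its differences of order $l\ge1$ are $O(|y|^{-l})$ [13, Chapters 4 and 6].

On $(\mathbb Z+\frac12)^2$ put $K=-\delta_1\delta_2\mathcal G$, where $\delta_i$ are centred differences of unit step. Let $a_T$ and $b_T$ be the midpoints of the horizontal and vertical legs of $T$, in lattice units. The blocks $\Pi^\infty_{TT'}$ for the infinite mesh are second differences of $\mathcal G$, and in particular

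$$Q_{TT'}:=(\Pi^\infty_{TT'})_{12}+(\Pi^\infty_{TT'})_{21}=\tfrac12K(a_T-b_{T'})+\tfrac12K(a_{T'}-b_T).$$

For $T'\subset\Omega_0$ and any $T$,

$$\Pi_{TT'}=\Pi^\infty_{TT'}+O(h^2),\qquad|\Pi_{TT'}|+|\Pi^\infty_{TT'}|\le C\big(1+\operatorname{dist}(T,T')/h\big)^{-2}.\tag{11}$$

To see this, reflect evenly to obtain a periodic problem with a bounded number of dipole sources. Cut off the free potential of each dipole smoothly at lattice distance $1/(8h)$. The Laplacian of the remainder has first differences $O(h^4)$. By Parseval's identity and the Cauchy–Schwarz inequality, the gradient of the remainder is $O(h^2)$.

A *grain* is a pair of triangles that share a vertical leg.

**Lemma 9.** *Put $q_0=\frac12-\frac1\pi$. Then $K(y)>0$ whenever $y_1y_2<0$. Moreover, there is $\theta\in(0,q_0/2]$ such that, for every grain $A$,*

$$\sum_{T'\in A}Q_{TT'}=2q_0\quad(T\in A),\qquad\sum_{T'\in A}Q_{TT'}\le2q_0-4\theta\quad(T\notin A).$$

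*Proof.* The function $K$ is odd in each variable and tends to zero at infinity. It is discrete harmonic except at $(\pm\frac12,\pm\frac12)$. It equals $q_0$ at $\pm d_0$, where $d_0=(\frac12,-\frac12)$. The maximum principle, applied in each quadrant, gives the stated sign and shows that $K<q_0$ away from $\pm d_0$.

Always $a_T-b_T=\pm d_0$, and

$$(a_T-b_{T'})+(a_{T'}-b_T)=(a_T-b_T)+(a_{T'}-b_{T'}).$$

Hence $Q_{TT'}\le q_0$, with equality exactly when $a_T=a_{T'}$ or $b_T=b_{T'}$. No third triangle shares a leg with both members of a grain. The decay of $K$ now gives $\theta$. □

### 6.2. Barriers

Fix a small $\rho>0$ and let $L=\lceil(\rho^{-1}\log n)^{1/2}\rceil$. The *sites* are those translates of one grain by $Lh\mathbb Z^2$ that lie in $[\frac13,\frac23]^2$. For small $h$, there are at least $c\rho n/\log n$ of them.

By (11), for any $T$, the sum of $|\Pi_{TT'}|$ over all sites other than a nearest one is at most $CL^{-2}\log n\le C\rho$.

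Put $\beta=2q_0-2\theta$ and

$$\ell(x)=-\int_\Gamma(\nu_2+\eta\beta\nu_1)\,u_{\psi_1}.$$

This is a linear function of the data. For $\eta\le1$,

$$|\ell(x)-\ell(x')|\le2\|F_h(x)-F_h(x')\|.\tag{12}$$

For a union $D$ of sites, let $\chi_D$ be its indicator. We write $|x|_1=\sum_T|x_T|$.

**Lemma 10.** *There is $\delta\in(0,\frac14]$ such that, for all sufficiently small $\rho,\eta,h$ and every union $D$ of sites,*

$$\ell(x)\ge\ell(\chi_D)+\frac{\theta\eta^2}n|x-\chi_D|_1\quad\text{on }\ \mathcal U_D=\{x\in[0,1]^n:|x-\chi_D|_1\le\delta\}.$$

*Proof.* On $\mathcal U_D$ we have $\sum_{T'}|\Pi_{TT'}|x_{T'}\le C$ for all $T$. So the Neumann series for (10) converges in the maximum norm, uniformly in $h$.

The currents $\psi_1$ and $\psi'=\nu_2+\eta\beta\nu_1$ have $f_{\psi_1}=(1,0)$ and $f_{\psi'}=(\eta\beta,1)$. If $A$ is a site nearest to $T$, then

$$\frac{\partial\ell}{\partial x_T}=\frac\eta n(\nabla u_{\psi_1}\cdot\nabla u_{\psi'})|_T=\frac{\eta^2}n\Big(\beta-\sum_{T'\in A\cap D}Q_{TT'}+O(\delta+\rho+\eta+h^2)\Big).$$

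By Lemma 9, for small parameters the last bracket is at most $-\theta$ when $T\in D$, and at least $\theta$ otherwise. Integrate along the segment from $\chi_D$ to $x$. □

### 6.3. Choice of the True Conductivity

Fix two neighbouring sites $A$ and $B$.

**Lemma 11.** *For small $h$, there is a family $\mathcal D$ of at least $\exp(c\rho n/\log n)$ unions of sites, each containing $A\cup B$, such that*

$$\|F_h(\chi_D)-F_h(\chi_{D'})\|\le Ch^4\qquad(D,D'\in\mathcal D).$$

*Proof.* By (10), passing from $x=0$ to $x=\chi_D$ lowers $\int_\Gamma\psi'u_\psi$ by

$$\eta\int_Df_{\psi'}\cdot(\mathrm{Id}+\eta\chi_D\Pi\chi_D)^{-1}\chi_Df_\psi.$$

This is a bilinear form of norm at most one in the restrictions of $f_\psi$ and $f_{\psi'}$ to $\Omega_0$.

Approximate these restrictions by polynomials of degree $15$ on squares of side about $h^{1/4}$, treating the two orientations of triangles separately. By the interior estimates, $f_\psi|_{\Omega_0}$ lies within $Ch^4\|\psi\|$ of a fixed space of dimension $O(h^{-1/2})$.

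In an orthonormal basis of that space, the form has $O(h^{-1})$ entries. Round them to multiples of $h^5$. This divides the sets $D$ into at most $\exp(C\sqrt n\log n)$ classes, and within a class the data differ by $O(h^4)$. Take the largest class. □

**Lemma 12.** *The parameters $\rho$ and $\eta_0$ can be chosen so that the following holds for $\eta\le\eta_0$ and small $h$. For every union of sites $D_0\supset A\cup B$, there is $x^\dagger\in\{0,1\}^n$ with*

$$\ell(x^\dagger)\le\ell(\chi_{D_0})-\frac{c\eta^2}n,\qquad\|F_h(x^\dagger)-F_h(\chi_{D_0})\|\le\frac{\theta\delta\eta^2}{8n}.$$

*Proof.* Let $D_-=D_0\setminus B$. For a large fixed integer $j$, put $B^\dagger=A+jh(1,-1)$ and $x^\dagger=\chi_{D_-\cup B^\dagger}$. By Lemma 9,

$$q_j:=\sum_{T\in B^\dagger,\,T'\in A}Q_{TT'}>0.$$

Let $\psi,\psi'$ be currents of norm at most $2$. Let $f,f'$ be the values of $f_\psi,f_{\psi'}$ on one triangle of $A$. Adding a grain $B'\in\{B,B^\dagger\}$ to $D_-$ lowers $\int_\Gamma\psi'u_\psi$ by exactly

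$$\eta\int_{B'}\nabla u_\psi(\chi_{D_-\cup B'})\cdot\nabla u_{\psi'}(\chi_{D_-}).$$

By (10), (11) and the interior estimates, this equals

$$\frac{2\eta}nf\cdot f'-\frac{\eta^2}n\Big(\sum_{T,T'\in B'}f'\cdot\Pi^\infty_{TT'}f+\sum_{T\in B',\,T'\in A}f'\cdot(\Pi^\infty_{TT'}+\Pi^\infty_{T'T})f+O(\rho+\eta)\Big)+O\Big(\frac{Lh}n\Big).$$

The leading term and the first sum are the same for both choices of $B'$. The second sum is $O(\rho)$ for $B$ and $O(j^{-2})$ for $B^\dagger$. Once $Lh\le\eta^3$, subtraction gives

$$\|F_h(x^\dagger)-F_h(\chi_{D_0})\|\le\frac{C\eta^2}n(j^{-2}+\rho+\eta),$$

$$\ell(x^\dagger)-\ell(\chi_{D_0})=-\frac{\eta^2}n\big(q_j+O(\rho+\eta)\big).$$

Choose first $j$ large, and then $\rho$ and $\eta_0$ small. □

*Proof of Theorem 3.* Let $D_0$ minimize $\ell(\chi_D)$ over $D\in\mathcal D$, and take $x^\dagger$ from Lemma 12. For every $D\in\mathcal D$ and small $h$, Lemmas 11 and 12 give

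$$2\|F_h(\chi_D)-F_h(x^\dagger)\|\le\frac{\theta\delta\eta^2}{2n}.\tag{13}$$

For $x\in\mathcal U_D$, inequality (12) and Lemmas 10 and 12 give

$$2\|F_h(x)-F_h(x^\dagger)\|\ge\ell(x)-\ell(x^\dagger)\ge\frac{\eta^2}n\big(c+\theta|x-\chi_D|_1\big).\tag{14}$$

Consider the sublevel set on which $2\|F_h(x)-F_h(x^\dagger)\|\le\theta\delta\eta^2/n$. It contains $\chi_D$ by (13), and it misses the sphere $|x-\chi_D|_1=\delta$ by (14). Its component through $\chi_D$ is therefore a compact subset of $\mathcal U_D$, and the sets $\mathcal U_D$ are disjoint.

A minimizer of $J_h$ on this component lies strictly below the chosen level, so it is a local minimizer in $[0,1]^n$. By (14), $J_h\ge c\eta^4n^{-2}$ on the component, so the minimizer is spurious.

Both (13) and (14) leave a positive margin. The conclusion thus holds for all true conductivities near $1+\eta x^\dagger$, and these include an open subset of $(1,1+\eta)^n$. □

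## 7. CONCLUSIONS AND FURTHER STUDY

Uniqueness, Lipschitz stability and exact data do not prevent the discretized EIT functional from having exponentially many local minima. This happens without constraints at high contrast, and with bounds at low contrast. A general theorem that descent on a fixed mesh reaches a solution therefore needs further hypotheses on the true conductivity, the parametrization or the starting point.

The results have limits. In both theorems the true conductivities depend on the mesh, and the spurious minimizers we construct have small residuals. In Theorem 2 we have no explicit bound on the contrast, and no lower bound on the distance between the minimizers.

Three questions remain open here:

1. Do unconstrained spurious minimizers exist at a contrast independent of $h$?
2. Can a fixed smooth conductivity produce discrete local minima whose residual stays bounded below as $h\to0$?
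3. How many refinements does the algorithm of [7] need to leave the minima found above, if it leaves them at all?
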